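\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\avg}{\frac1K\sum_{k}}
\newcommand{\eps}{\varepsilon}

\title{Optimality of Global Momentum\\ for Error Feedback on Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error feedback lets distributed SGD run on sparse messages, but on heterogeneous data it pays an error term of order $T^{-2/3}$ after $T$ iterations. Global momentum compression (GMC) was observed to outperform local momentum on such data, and its existing theory does not show any advantage. We prove that global momentum changes the exponent whenever the compressor is unbiased up to scale, as random sparsification is. With only its learning rate and momentum coefficients tuned, GMC has heterogeneity terms $O(T^{-3/4})$, $O(T^{-1})$ and $\widetilde O(T^{-3})$ on non-convex, convex and strongly convex problems. Local momentum with the same kinds of schedules cannot improve on $T^{-2/3}$, $T^{-2/3}$ and $T^{-2}$. We then show that the terms of GMC are optimal in every parameter, up to a logarithm in the strongly convex case. This lower bound covers single-residual methods that combine local momentum, arbitrary global feedback and any zero-respecting rule applied to the averaged messages. Some unbiased information is necessary for the non-convex gain. For top-$s$, one extra random component per message suffices to recover all three exponents.
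\end{abstract}

\section{Introduction}

Training a model on data held by $K$ workers amounts to solving
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}F(w)=\avg F_k(w),
\end{equation}
where $F_k$ is the loss on the data of worker $k$. The usual solver is stochastic gradient descent (SGD) with momentum \citep{polyak}. When $d$ is large, exchanging gradients dominates the running time, so the workers send sparsified or quantized vectors.

Error feedback \citep{seide,stich18,karimireddy} stores what was not sent in a residual and adds it to the next message. This removes the effect of compression from the leading stochastic term of the rate. It does not remove the effect of heterogeneity. If the local gradients differ from $\nabla F$ by $\zeta$ and the compressor has quality $\delta$, the residuals can stay of size $\zeta/\delta$ even at the optimum. \citet{stich20} bounds the resulting cost by $O(\zeta/(\delta\eps^{3/2}))$ iterations for accuracy $\eps$, and raises the possibility that the limitation is intrinsic.

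Momentum can be added to error feedback in two ways. Deep Gradient Compression (DGC) \citep{lin} uses \emph{local momentum}, which each worker forms from its own gradients. \citet{shi} propose GMC, which uses \emph{global momentum}: each worker adds a multiple of the last model update to its residual. Their central finding is empirical: GMC is clearly better than local momentum on non-IID data. Their theorem needs bounded gradients and a momentum coefficient $\beta\le\delta/(4\sqrt{2+\delta})$. This is below $2\cdot10^{-4}$ at their compression level, while their experiments use $\beta=0.9$. The theorem gives no better rate than error feedback without momentum.

The cost of heterogeneity can be reduced by changing what the workers do. Control variates remove it when the local losses are smooth \citep{diana,fatkhullin,econtrol,adef}. Linear compressors shared by all workers also remove it \citep{stich20}, and repeated compressed rounds at each iterate make it logarithmic \citep{huang}. The closest precedent for our upper bounds is \citet{murata}. They improve the lower-order terms of error feedback under random sparsification by Nesterov acceleration, using several coupled residuals and two messages per worker. \citet{iosub} obtain $O(1/T)$ compression terms on convex problems by double momentum, and use periodic uncompressed rounds when the data are heterogeneous. For local updates without compression, \citet{cheng} prove that server momentum removes the need for bounded heterogeneity. These results do not determine what momentum can achieve in ordinary error feedback with one residual, or whether it matters where the momentum is placed.

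We answer both questions for compressors that are unbiased up to scale. Table~\ref{tab:rates} collects the rates, and our contributions are listed below.
\begin{itemize}
\item We prove that GMC improves the exponent of the heterogeneity term on non-convex, convex and strongly convex problems. The analysis allows $\beta$ arbitrarily close to $1$, and needs neither bounded gradients nor smooth local losses.
\item We prove that local momentum does not improve these exponents, even on quadratics. For the average squared gradient norm, which is the criterion of \citet{shi}, this holds for all learning rate and momentum schedules.
\item We prove lower bounds that match the heterogeneity terms of GMC, including their dependence on $\delta$, $K$ and $\zeta$. They hold for a large class of single-residual methods with nonlinear servers.
\item We show that the non-convex gain is impossible for general biased compressors. All three gains return once the message also carries an unbiased estimate.
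\end{itemize}

\begin{table}[t]
\centering
\caption{Iterations due to heterogeneity. The constants $L,\Delta,R,\mu$ are omitted, as are logarithms in the last row. The first column of rates also holds for biased compressors.}\label{tab:rates}
\small\renewcommand{\arraystretch}{2}
\begin{tabular}{l|ccc}
\hline
 & \shortstack{Error feedback\\ \citep{stich20}} & \shortstack{Local momentum\\ (Theorem~\ref{thm:local})} & \shortstack{GMC and matching lower bound\\ (Theorems~\ref{thm:nc}--\ref{thm:sc} and \ref{thm:lower})}\\ \hline
Non-convex & $O\big(\frac{\zeta}{\delta\eps^{3/2}}\big)$ & $\Omega\big(\frac{\zeta}{K\delta\eps^{3/2}}\big)$ & $\Theta\big(\frac{\zeta^{2/3}}{K^{1/3}\delta\eps^{4/3}}\big)$\\
Convex & $O\big(\frac{\zeta}{\delta\eps^{3/2}}\big)$ & $\Omega\big(\frac{\zeta}{K\delta\eps^{3/2}}\big)$ & $\Theta\big(\frac{\zeta^{2/3}}{K^{1/3}\delta\eps}\big)$\\
Strongly convex & $O\big(\frac{\zeta}{\delta\eps^{1/2}}\big)$ & $\Omega\big(\frac{\zeta}{K\delta\eps^{1/2}}\big)$ & $\Theta\big(\frac{\zeta^{2/3}}{K^{1/3}\delta\eps^{1/3}}\big)$\\ \hline
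\end{tabular}
\end{table}

\section{Preliminary}

\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean, $[n]=\{0,\dots,n-1\}$, and $v^{(j)}$ is component $j$ of $v$. Sums over $k$ run over the workers $[K]$. A bar on a vector denotes the average over workers. The symbols $O$, $\Omega$ and $\Theta$ hide only absolute constants unless we say otherwise.

\subsection{Problem Formulation}
In iteration $t$, worker $k$ computes a stochastic gradient $g_{t,k}$ of the differentiable function $F_k$ at the shared parameter $w_t$.

\begin{assumption}\label{as:smooth}
$\nabla F$ is $L$-Lipschitz and $F(w_0)-F^*\le\Delta$, where $F^*=\inf F$. When $F$ is convex, it has a minimizer $w^*$ with $\|w_0-w^*\|\le R$.
\end{assumption}
\begin{assumption}\label{as:data}
Given the past, the vectors $g_{t,k}$, $k\in[K]$, are independent, with means $\nabla F_k(w_t)$ and variances at most $\sigma^2$. Moreover, $\avg\|\nabla F_k(w)-\nabla F(w)\|^2\le\zeta^2$ for all $w$.
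\end{assumption}
\begin{assumption}\label{as:comp}
The compressor satisfies $\E\|\CC(v)-v\|^2\le(1-\delta)\|v\|^2$ for all $v$, where $\delta\in(0,1]$. Every call uses fresh independent randomness.
\end{assumption}
\begin{assumption}\label{as:unb}
The compressor is unbiased up to scale: $\E\,\CC(v)=\delta v$ for all $v$.
\end{assumption}

Assumptions~\ref{as:comp} and \ref{as:unb} together say that $\QQ=\CC/\delta$ satisfies
\begin{equation}\label{eq:Q}
\E\,\QQ(v)=v,\qquad \E\|\QQ(v)-v\|^2\le\omega\|v\|^2
\end{equation}
with $\omega=(1-\delta)/\delta$. The basic example is rand-$s$, which keeps $s$ uniformly chosen components and has $\delta=s/d$. Other examples are random blocks with independent seeds, uploading with probability $\delta$, and rescaled unbiased quantizers or sparsifiers \citep{qsgd,wangni}. Top-$s$ violates Assumption~\ref{as:unb} and is treated in Section~\ref{sec:readout}.

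\subsection{Error Feedback with Momentum}
All methods in this paper keep one residual per worker, starting from $e_{0,k}=0$:
\begin{equation}\label{eq:template}
v_{t,k}=e_{t,k}+\sum_{j\le t}c_{t,j}\,g_{j,k}+b_t,\qquad
e_{t+1,k}=v_{t,k}-\CC(v_{t,k}),\qquad
u_t=\avg\CC(v_{t,k}).
\end{equation}
The coefficients $c_{t,j}\ge0$ are deterministic, and we write $c_t=\sum_{j\le t}c_{t,j}$. The vector $b_t$ is common to all workers.

A \emph{local momentum method} has $b_t=0$ and $w_{t+1}=w_t-\eta_tu_t$ with deterministic $\eta_t\ge0$. Plain error feedback is one example. DGC without momentum factor masking is another, with $c_{t,j}=\beta^{t-j}$. For heavy-ball momentum with constant or non-decreasing coefficients, $c_t$ is non-decreasing.

\section{Global Momentum Compression}

\subsection{Framework of GMC}
Algorithm~\ref{alg:gmc} is the method of \citet{shi}, with the momentum coefficient allowed to depend on $t$.

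\begin{algorithm}[h]
\caption{GMC}\label{alg:gmc}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $w_{-1}=w_0$, learning rate $\eta>0$, coefficients $\beta_t<1$, residuals $e_{0,k}=0$.
\FOR{$t\in[T]$}
\STATE Worker $k$ forms $v_{t,k}=e_{t,k}+g_{t,k}-\frac{\beta_t}{\eta}(w_t-w_{t-1})$.
\STATE Worker $k$ sends $\CC(v_{t,k})$ and keeps $e_{t+1,k}=v_{t,k}-\CC(v_{t,k})$.
\STATE The server broadcasts $u_t=\avg\CC(v_{t,k})$, and $w_{t+1}=w_t-\eta u_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The usual analysis treats the average residual as an error and bounds it by the individual residuals. We instead treat it as a momentum vector, which the server observes with noise.

\begin{lemma}\label{lem:form}
Let Assumption~\ref{as:unb} hold. Put $h=\delta\eta$, $\theta_t=\delta(1-\beta_{t+1})$, $p_t=\bar v_t$, $q_t=u_t/\delta$ and $r_t=\bar e_t+\beta_tu_{t-1}$, with $u_{-1}=0$. Then $r_0=0$ and
\begin{equation}\label{eq:form}
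p_t=r_t+\bar g_t,\qquad w_{t+1}=w_t-hq_t,\qquad r_{t+1}=p_t-\theta_tq_t,\qquad \E[q_t\mid\mathcal F_t]=p_t,
\end{equation}
where $\mathcal F_t$ contains everything that precedes the compression in iteration $t$.
\end{lemma}

We track the quantities
\[
f_t=\E F(w_t)-F^*,\quad G_t=\E\|\nabla F(w_t)\|^2,\quad P_t=\E\|p_t\|^2,\quad M_t=\E\|r_t\|^2,\quad N_t=\E\|q_t-p_t\|^2 .
\]
Heterogeneity enters \eqref{eq:form} only through $q_t-p_t$, whose size is governed by
\begin{equation}\label{eq:S}
S^2=\frac{4\omega}{K}\Big(\frac{2\zeta^2}{\delta^2}+\frac{\sigma^2}{\delta}\Big).
\end{equation}

\begin{lemma}\label{lem:noise}
Let Assumptions~\ref{as:smooth}--\ref{as:unb} hold. For all positive weights with $a_{t+1}\le(1+\delta/4)a_t$, GMC satisfies
\begin{equation}\label{eq:noise}
\sum_{t\in[T]}a_tN_t\le\sum_{t\in[T]}a_t\big(S^2+\kappa P_t+\kappa'G_t\big)
\end{equation}
with $\kappa=5/(K\delta)$ and $\kappa'=0$.
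\end{lemma}
The constant $\kappa'$ is needed only in Section~\ref{sec:readout}.

\subsection{Benefit of Global Momentum}
Suppose that $\beta$ is constant, and let $\gamma=h/\theta=\eta/(1-\beta)$ be the effective learning rate. For $z_t=w_t-\gamma r_t$, which is the auxiliary sequence of \citet{shi}, \eqref{eq:form} gives
\begin{equation}\label{eq:z}
z_{t+1}=z_t-\gamma\bar g_t,\qquad w_{t+1}=(1-\theta)w_t+\theta\big(z_{t+1}-\gamma(q_t-p_t)\big).
\end{equation}
So $w_t$ is a moving average of unbiased copies of an SGD sequence, as in the primal averaging form of momentum \citep{defazio}. The averaging window has length $1/(\delta(1-\beta))$. Raising $\beta$ at a fixed $\gamma$ lengthens the window and averages out the compression noise.

Local momentum acts before the compressor, so it cannot average this noise. To make that precise, write $w=(x,y,w')\in\R\times\R\times\R^{d-2}$, take $K$ even and $0<\lambda\le L$, and let
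\begin{equation}\label{eq:quad}
F_k(w)=\frac L2x^2+(-1)^k\zeta x+\frac\lambda2(y-\ell)^2+\frac\lambda2\|w'\|^2 .
\end{equation}

\begin{theorem}\label{thm:local}
Let $\CC$ be rand-$s$ with $\delta=s/d\le1/2$, and let $K$ be even, $\sigma=0$ and $w_0=0$. Fix $L,\zeta,\Delta,R>0$ and $\mu\in(0,L]$. For all sufficiently large $T$, each bound below holds on an instance \eqref{eq:quad} that has the constants appearing in the bound and does not depend on the method.
\begin{enumerate}
\item[(a)] Every local momentum method satisfies
\[
\frac1T\sum_{t\in[T]}G_t\ge\frac1{128}\Big(\frac{L\Delta\zeta}{K\delta T}\Big)^{2/3}.
\]
\item[(b)] Every local momentum method with constant $\eta_t$ and non-decreasing $c_t$ satisfies
\[
f_T\ge\frac{(LR^4\zeta^2)^{1/3}}{512\,(K\delta T)^{2/3}}
\qquad\text{and}\qquad
f_T\ge\frac{L\zeta^2}{512\,(\mu K\delta T)^2}
\]
on a convex and on a $\mu$-strongly convex instance, respectively.
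\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:local}. The schedules we use for GMC below have a constant learning rate and a constant or increasing momentum coefficient. Part (b) therefore compares the two placements of momentum under the same kind of schedule.

\subsection{Convergence of GMC}
Assumptions~\ref{as:smooth}--\ref{as:unb} hold throughout this subsection, and $\kappa=5/(K\delta)$. Proofs are in Appendix~\ref{app:gmc}. All three theorems rest on one energy inequality, in which the compression noise appears only at second order in $\theta_t$ and $h$.

\begin{lemma}\label{lem:energy}
If $\theta_t\in(0,1]$, then $H_t=f_t+\frac h2M_t$ satisfies
\[
H_{t+1}-H_t\le\frac h2\Big[-(\theta_t-Lh)P_t-G_t+\frac{\sigma^2}K+(\theta_t^2+Lh)N_t\Big].
\]
\end{lemma}

\begin{theorem}[Non-convex problems]\label{thm:nc}
Let $\beta$ be constant with $0<1-\beta\le\min\{K/30,1/\delta\}$, and let $\gamma=\eta/(1-\beta)\le\delta(1-\beta)/(2L)$. Then
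\[
\frac1T\sum_{t\in[T]}\E\|\nabla F(w_t)\|^2\le\frac{18\Delta}{\gamma T}+\frac{14L\gamma\sigma^2}{K}+128\,\frac{1-\beta}{K}\,L^2\gamma^2\Big(\frac{2\zeta^2}{\delta^2}+\frac{\sigma^2}{\delta}\Big).
\]
For $\eps\le L\Delta$, suitable $\beta$ and $\eta$ make the left side at most $\eps$ with
\begin{equation}\label{eq:Tnc}
T=O\Big(\frac{L\Delta\sigma^2}{K\eps^2}+\frac{L\Delta S^{2/3}}{\eps^{4/3}}+\frac{(1+\kappa)L\Delta}{\eps}\Big).
\end{equation}
\end{theorem}

\begin{theorem}[Convex problems]\label{thm:cvx}
Let $F$ be convex. Take $t_0=16(1/\delta+4\kappa)$, $\beta_t=1-\frac{16}{\delta(t+t_0)}$ and $h=\delta\eta\le\frac{4}{(1+\kappa)L(T+t_0)}$. Then
\begin{equation}\label{eq:cvx}
\E F(w_T)-F^*\le\frac{t_0^2LR^2}{2T^2}+\frac{15R^2}{hT^2}+\frac{hT\sigma^2}{2K}+\frac{128hS^2}{T}+\frac{Lh^2TS^2}{2}.
\end{equation}
For $\eps\le LR^2$, a suitable $\eta$ makes this at most $\eps$ with
\begin{equation}\label{eq:Tcvx}
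T=O\Big(\frac{\sigma^2R^2}{K\eps^2}+\frac{(LR^4S^2)^{1/3}}{\eps}+\frac{(1+\kappa)LR^2}{\eps}+\frac1\delta\sqrt{\frac{LR^2}{\eps}}\Big).
\end{equation}
\end{theorem}

\begin{theorem}[Strongly convex problems]\label{thm:sc}
Let $F$ be $\mu$-strongly convex and let $t_0$ be as above. Take a constant $\beta$ with $0<\theta=\delta(1-\beta)\le\min\{\frac{16}{t_0},\frac{2\mu}{(1+\kappa)L}\}$, and take $h=\delta\eta=\theta^2/(8\mu)$. Then
\begin{equation}\label{eq:sc}
\E F(w_T)-F^*\le2\Delta e^{-\theta T/8}+\frac{\theta\sigma^2}{2\mu K}+\frac{L\theta^3S^2}{\mu^2}.
\end{equation}
For $\eps\le\Delta$, a suitable $\beta$ makes this at most $\eps$ with
\begin{equation}\label{eq:Tsc}
T=O\Big(\Big[\frac{\sigma^2}{\mu K\eps}+\Big(\frac{LS^2}{\mu^2\eps}\Big)^{1/3}+\frac{(1+\kappa)L}{\mu}+\frac1\delta\Big]\log\frac{6\Delta}{\eps}\Big).
\end{equation}
\end{theorem}

\begin{remark}
The last term in the first bound of Theorem~\ref{thm:nc} is the usual compression term of error feedback, multiplied by $(1-\beta)/K$. The condition on $\beta$ admits $\beta=0.9$ and $K=8$, the values used by \citet{shi}. The choice behind \eqref{eq:Tnc} may be a negative $\beta$ at low accuracy. Insisting on $\beta\ge0$ adds $L\Delta/(\delta\eps)$ to \eqref{eq:Tnc}.
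\end{remark}

\begin{remark}
By \eqref{eq:S}, $S^{2/3}=O\big(\delta^{-1}K^{-1/3}(\zeta^2+\delta\sigma^2)^{1/3}\big)$, which gives Table~\ref{tab:rates}. With the other constants fixed, the non-convex rate is $O\big((KT)^{-1/2}+K^{-1/4}T^{-3/4}+T^{-1}\big)$. Linear speedup thus starts at $T=\Omega(K)$, as for uncompressed SGD. The bound of \citet{shi} needs $T=\Omega(K^3)$.
\end{remark}

\section{GMC with an Unbiased Readout}\label{sec:readout}

The message in GMC has two roles. It empties the residual, and it gives an estimate of the momentum. Only the second role needs unbiasedness, so we can separate them.

\begin{assumption}\label{as:readout}
The message for $v$ determines both $\CC(v)$ and a \emph{readout} $\QQ(v)$ that satisfies \eqref{eq:Q} for some $\omega\ge0$. The two may be dependent. Different messages use independent randomness.
\end{assumption}

For example, let $\CC$ be top-$s$ and append one uniformly chosen component of $v-\CC(v)$. Adding $d$ times that component to $\CC(v)$ gives a readout with $\omega\le d$. This is the induced compressor of \citet{horvath}.

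In the method GMC-R, the workers run plain error feedback, $v_{t,k}=e_{t,k}+g_{t,k}$. The global momentum is held in a shared vector with $m_0=0$:
\begin{equation}\label{eq:gmcr}
q_t=m_t+\avg\QQ(v_{t,k}),\qquad w_{t+1}=w_t-hq_t,\qquad m_{t+1}=m_t+u_t-\theta_tq_t .
\end{equation}
If each worker keeps a copy of $m_t$, the server only has to broadcast the two sparse averages.

\begin{theorem}\label{thm:readout}
Let Assumptions~\ref{as:smooth}--\ref{as:comp} and \ref{as:readout} hold. Define $S$ by \eqref{eq:S} with the $\omega$ of the readout, and put $\kappa=0$ and $\kappa'=8\omega/(K\delta^2)$. With suitable $h$ and $\theta_t$, GMC-R attains \eqref{eq:Tnc}, \eqref{eq:Tcvx} and \eqref{eq:Tsc}, with additional terms of respective orders
\[
\frac{(\kappa')^{1/3}L\Delta}{\eps},\qquad \sqrt{\frac{\kappa'LR^2}{\eps}},\qquad \sqrt{\frac{\kappa'L}{\mu}}\,\log\frac{6\Delta}{\eps}.
\]
\end{theorem}

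The additional terms are of lower order as $\eps\to0$. The proof is in Appendix~\ref{app:readout}.

\section{Optimality of Global Momentum}

We now ask whether a better use of the averaged messages, or a combination of local and global momentum, could do more.

\begin{definition}\label{def:class}
A \emph{single-residual method} starts at $w_0=0$ and runs \eqref{eq:template} with non-decreasing $c_t$. The server sees only $u_t$ and, if there is a readout, $\avg\QQ(v_{t,k})$. It chooses $w_t$ and $b_t$ as arbitrary randomized functions of the earlier averages. It is zero-respecting: a component of $w_t$ or $b_t$ may be non-zero only if it was non-zero in one of those averages.
\end{definition}

This class contains GMC, GMC-R and DGC without masking. It also contains error feedback followed by server-side Nesterov momentum, Adam, batching or averaging of iterates.

\begin{theorem}\label{thm:lower}
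Let $K$ be even, $\delta\le1/2$, $\zeta>0$ and $\sigma=0$, so that $S^2=8\omega\zeta^2/(K\delta^2)$. Let Assumptions~\ref{as:smooth}--\ref{as:comp} be imposed, and let $\eps$ be sufficiently small given the other constants.
\begin{enumerate}
\item[(a)] Impose also either Assumption~\ref{as:unb}, or Assumption~\ref{as:readout} with any given $\omega>0$. There are non-convex, convex and $\mu$-strongly convex ($L\ge400\mu$) problems, with admissible compressors, on which every single-residual method needs respectively
\[
\Omega\Big(\frac{L\Delta S^{2/3}}{\eps^{4/3}}\Big),\qquad
\Omega\Big(\frac{(LR^4S^2)^{1/3}}{\eps}\Big),\qquad
\Omega\Big(\Big(\frac{LS^2}{\mu^2\eps}\Big)^{1/3}\Big)
\]
iterations. The goal is $\min_{t\le T}G_t\le\eps$ in the first case and $f_T\le\eps$ in the other two.
\item[(b)] Without Assumption~\ref{as:unb} and without a readout, the non-convex bound rises to $\Omega\big(L\Delta\zeta/(\delta\eps^{3/2})\big)$.
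\end{enumerate}
\end{theorem}

When $\sigma=0$ and $\eps$ is small, the terms in (a) dominate \eqref{eq:Tnc}, \eqref{eq:Tcvx} and \eqref{eq:Tsc}. Hence GMC and GMC-R are optimal in this class, up to constants in the first two cases and a logarithm in the third. Part (b) matches the bound of \citet{stich20}, so Assumption~\ref{as:comp} alone cannot yield the non-convex gain. The proof, in Appendix~\ref{app:lower}, uses the probabilistic zero-chain technique of \citet{arjevani}. Compressors were used to slow progress along a chain by \citet{huang}. Our construction adds a component whose residual is kept large by heterogeneity, and spends the resulting error allowance on hiding the next link.

\begin{remark}
Theorem~\ref{thm:lower} concerns the worst compressor in each class, in a dimension that may grow with $1/\eps$. It does not cover control variates, coupled residuals, or workers that stop adding gradients until the residual has drained. Such methods can do better, as discussed in the introduction.
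\end{remark}

\section{Conclusion}
For compressors that are unbiased up to scale, global momentum averages out the compression noise caused by heterogeneity, and local momentum does not. This gives GMC better exponents on non-convex, convex and strongly convex problems, and no single-residual method has better exponents. For biased compressors, an unbiased readout restores the gain. Our results do not decide whether GMC with deterministic top-$s$ and no readout has such a gain in a fixed dimension.

\appendix

\section{Lower Bounds for Local Momentum}\label{app:local}

\subsection{Proof of Theorem~\ref{thm:local}}
Let $\nu_{-1}=0$, $\nu_t=(1-\delta)\nu_{t-1}+c_t$ and $a_t=\delta\eta_t\nu_t\ge0$. If a component of the gradient is constantly $1$, then that component of $v_{t,k}$ has mean $\nu_t$, and the expected step is $-a_t$. We show that small $a_t$ leave $y$ far from $\ell$, while large $a_t$ make $x$ fluctuate.

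\paragraph{The component $y$.} Let $\tilde y_t$ be produced with the same random masks when the $y$-gradient is replaced by the constant $-\lambda\ell$. Then $\tilde y_t$ is non-decreasing and $\E\tilde y_n=\lambda\ell\sum_{t<n}a_t$. Given the masks, the increments of $y$ and of $\tilde y$ are the same non-negative combinations of their negated past gradients. While $y\in[0,\ell]$, its gradient lies in $[-\lambda\ell,0]$. By induction, $\tilde y_n\le\ell/2$ implies $0\le y_t\le\tilde y_t\le\ell/2$ for all $t\le n$. If $\sum_{t<n}a_t\le1/(4\lambda)$, this event has probability at least $1/2$ by Markov's inequality. Therefore
\begin{equation}\label{eq:slow}
\sum_{t<n}a_t\le\frac1{4\lambda}\quad\Longrightarrow\quad G_t\ge\frac{\lambda^2\ell^2}{8}\ \text{ and }\ f_t\ge\frac{\lambda\ell^2}{16}\quad\text{for all }t\le n .
\end{equation}

\paragraph{The component $x$.} Since $\E e_{t+1,k}=(1-\delta)\E v_{t,k}$, the $x$-component $v^x_{t,k}$ has mean $(-1)^k\zeta\nu_t$ plus a term that does not depend on $k$. So $\avg\E(v^x_{t,k})^2\ge\zeta^2\nu_t^2$. The masks are independent across workers, hence
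\[
V_t:=\E\operatorname{Var}(x_{t+1}\mid\mathcal F_t)\ge\frac{\eta_t^2\delta(1-\delta)\zeta^2\nu_t^2}{K}\ge\frac{\zeta^2a_t^2}{2K\delta}.
\]
Let $X_t=\E x_t^2$, so that $X_{t+1}\ge V_t$. Let $I$ indicate that some worker selects $x$ in iteration $t$. It is independent of $x_t$, its mean is $\pi\le K\delta$, and $x_{t+1}=x_t$ when $I=0$. Thus
\[
V_t\le\E[I(x_{t+1}-x_t)^2]\le2\E[Ix_{t+1}^2]+2\pi X_t=2X_{t+1}-2(1-2\pi)X_t .
\]
With $\rho=\min\{1,2K\delta\}$, these bounds give
\begin{equation}\label{eq:fast}
X_{t+1}\ge(1-\rho)X_t+\frac{\zeta^2a_t^2}{4K\delta}.
\end{equation}
We take $T\ge2/\rho$ and use that $\sum_{i<n}(1-\rho)^i\ge\frac1{2\rho}\ge\frac1{4K\delta}$ for $n\ge1/\rho$.

\paragraph{Part (a).} Take $\lambda^3=L^2\zeta^2/(\Delta(K\delta T)^2)$, which gives $\lambda\le L$ for large $T$. Take $\ell^2=2\Delta/\lambda$ and $n=\lfloor T/2\rfloor$. If \eqref{eq:slow} applies, the average of $G_t$ is at least $\lambda\Delta/8$. Otherwise $\sum_{t<n}a_t^2\ge1/(8\lambda^2T)$ by Cauchy--Schwarz. In \eqref{eq:fast}, each $t<n$ contributes to at least $T/2$ of the terms $X_1,\dots,X_{T-1}$. So
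\[
\frac1T\sum_{t\in[T]}G_t\ge\frac{L^2}T\sum_{t\in[T]}X_t\ge\frac{L^2\zeta^2}{16K^2\delta^2T}\sum_{t<n}a_t^2\ge\frac{L^2\zeta^2}{128(\lambda K\delta T)^2}=\frac{\lambda\Delta}{128}.
\]
Finally, $\lambda\Delta=(L\Delta\zeta/(K\delta T))^{2/3}$.

\paragraph{Part (b).} Here $\nu_t$ and $a_t$ are non-decreasing. By \eqref{eq:fast}, Chebyshev's sum inequality and Cauchy--Schwarz,
\[
X_T\ge\frac{\zeta^2}{4K\delta}\sum_{t<T}(1-\rho)^{T-1-t}a_t^2\ge\frac{\zeta^2}{16K^2\delta^2}\Big(\frac1T\sum_{t<T}a_t\Big)^2 .
\]
Since $f_T\ge LX_T/2$, combining this with \eqref{eq:slow} for $n=T$ gives
\[
f_T\ge\min\Big\{\frac{\lambda\ell^2}{16},\ \frac{L\zeta^2}{512(\lambda K\delta T)^2}\Big\}.
\]
For the convex bound take $\ell=R$ and $\lambda^3=L\zeta^2/(RK\delta T)^2$. For the strongly convex bound take $\lambda=\mu$, $\ell^2=2\Delta/\mu$ and $T$ large. \qed

\section{Convergence Analysis of GMC}\label{app:gmc}

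All second moments below are finite, by induction on $t$. After Lemma~\ref{lem:noise} we use only Assumptions~\ref{as:smooth} and \ref{as:data}, \eqref{eq:form} and \eqref{eq:noise}. We keep general $\kappa,\kappa'\ge0$, so that the proofs also cover GMC-R.

\subsection{Proof of Lemma~\ref{lem:form}}
Since $w_t-w_{t-1}=-\eta u_{t-1}$, averaging $v_{t,k}$ gives $p_t=r_t+\bar g_t$. Next, $\bar e_{t+1}=p_t-u_t$, so $r_{t+1}=p_t-(1-\beta_{t+1})u_t=p_t-\theta_tq_t$. Finally $\eta u_t=hq_t$, and $\E[u_t\mid\mathcal F_t]=\delta p_t$ by Assumption~\ref{as:unb}. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}
Let $D_t=\E\avg\|v_{t,k}-p_t\|^2$, so that $\E\avg\|v_{t,k}\|^2=D_t+P_t$. By independence and \eqref{eq:Q},
\begin{equation}\label{eq:ND}
N_t\le\frac\omega K(D_t+P_t).
\end{equation}
Given $\mathcal F_t$, the residual $e_{t+1,k}$ has mean $(1-\delta)v_{t,k}$ and variance at most $\delta(1-\delta)\|v_{t,k}\|^2$. The average minimizes the sum of squared distances, so
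\begin{align*}
\E\avg\|e_{t+1,k}-\bar e_{t+1}\|^2&\le\E\avg\|e_{t+1,k}-(1-\delta)p_t\|^2\\
&\le(1-\delta)^2D_t+\delta(1-\delta)(D_t+P_t)=(1-\delta)(D_t+\delta P_t).
\end{align*}
Now $v_{t,k}-p_t=(e_{t,k}-\bar e_t)+(g_{t,k}-\bar g_t)$. The gradient noise contributes at most $\sigma^2$ to $D_t$. For the rest we use
\begin{equation}\label{eq:young}
\|a+b\|^2\le\frac{\|a\|^2}{1-\delta/2}+\frac2\delta\|b\|^2,\qquad \frac{1-\delta}{1-\delta/2}\le1-\frac\delta2 .
\end{equation}
With $D_{-1}=P_{-1}=0$, this gives
\[
D_t\le(1-\delta/2)(D_{t-1}+\delta P_{t-1})+2\zeta^2/\delta+\sigma^2 .
\]
Multiply by $a_t$, sum over $t\in[T]$, and use $(1-\delta/2)a_t\le(1-\delta/4)a_{t-1}$. After rearranging,
\[
\sum_ta_tD_t\le\sum_ta_t\big(4P_t+8\zeta^2/\delta^2+4\sigma^2/\delta\big).
\]
Insert this in \eqref{eq:ND} and note that $5\omega/K\le\kappa$. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}
Let $\tilde P_t=\E\|r_t+\nabla F(w_t)\|^2$. Assumption~\ref{as:data} gives $P_t-\sigma^2/K\le\tilde P_t\le P_t$. By \eqref{eq:form},
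\[
2\E\langle\nabla F(w_t),q_t\rangle=2\E\langle\nabla F(w_t),r_t+\nabla F(w_t)\rangle=\tilde P_t-M_t+G_t,
\]
and $\E\|q_t\|^2=P_t+N_t$. Smoothness therefore yields
\[
f_{t+1}\le f_t-\frac h2\Big(P_t-\frac{\sigma^2}K-M_t+G_t\Big)+\frac{Lh^2}2(P_t+N_t).
\]
Since $r_{t+1}=(1-\theta_t)p_t-\theta_t(q_t-p_t)$, we also have
\begin{equation}\label{eq:M}
M_{t+1}=(1-\theta_t)^2P_t+\theta_t^2N_t\le(1-\theta_t)P_t+\theta_t^2N_t .
\end{equation}
Adding $h/2$ times \eqref{eq:M} to the previous inequality proves the lemma. For later use, note that
\begin{equation}\label{eq:MP}
M_t\le2\tilde P_t+2G_t\le2P_t+2G_t .
\end{equation}
\qed

\subsection{Proof of Theorem~\ref{thm:nc}}
We prove that if $\theta\in(0,1]$ is constant, $6\kappa\theta\le1$, $8\kappa'\theta^3\le1$ and $\gamma=h/\theta\le\theta/(2L)$, then
\begin{equation}\label{eq:ncgen}
\hat G\le\frac{18\Delta}{\gamma T}+\frac{14L\gamma\sigma^2}K+32L^2\gamma^2\theta S^2 .
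\end{equation}
Here a hat denotes the average over $t\in[T]$.

Apply smoothness along the sequence $z_t$ of \eqref{eq:z}. We have $-2\langle a,b\rangle\le\|a-b\|^2-\|b\|^2$ and $\|\nabla F(z_t)-\nabla F(w_t)\|\le L\gamma\|r_t\|$, so
\[
\E F(z_{t+1})\le\E F(z_t)-\frac\gamma2G_t+\frac{L^2\gamma^3}2M_t+\frac{L\gamma^2}2\Big(G_t+\frac{\sigma^2}K\Big).
\]
Since $L\gamma\le1/2$ and $z_0=w_0$, summing gives
\begin{equation}\label{eq:desc}
\hat G\le\frac{4\Delta}{\gamma T}+\frac{2L\gamma\sigma^2}K+2L^2\gamma^2\hat M .
\end{equation}
Next sum Lemma~\ref{lem:energy}, using $H_0\le\Delta$, $H_T\ge0$ and $Lh\le\theta^2/2\le\theta/2$. This gives
\[
\hat P\le W+3\theta\hat N,\qquad W=\frac{4\Delta}{\gamma\theta^2T}+\frac{2\sigma^2}{\theta K}.
\]
With equal weights, \eqref{eq:noise} gives $\theta\hat N\le Y+\hat P/6$, where $Y=\theta(S^2+\kappa'\hat G)$. Hence $\hat P\le2W+6Y$ and $\theta\hat N\le W/3+2Y$. By \eqref{eq:M} and $M_0=0$,
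\[
\hat M\le\hat P+\theta\hat N\le\tfrac73W+8Y .
\]
The condition $L\gamma\le\theta/2$ implies
\[
2L^2\gamma^2W\le\frac{2\Delta}{\gamma T}+\frac{2L\gamma\sigma^2}K,\qquad 16L^2\gamma^2\theta\kappa'\le4\theta^3\kappa'\le\frac12 .
\]
So \eqref{eq:desc} becomes $\hat G\le\frac{9\Delta}{\gamma T}+\frac{7L\gamma\sigma^2}K+16L^2\gamma^2\theta S^2+\frac12\hat G$, which is \eqref{eq:ncgen}.

For GMC, $6\kappa\theta=30(1-\beta)/K$ and $\theta\omega\le1-\beta$, so \eqref{eq:ncgen} gives the stated bound. For the complexity, take $\gamma=\theta/(2L)$. The right side of \eqref{eq:ncgen} is then $36L\Delta/(\theta T)+7\theta\sigma^2/K+8\theta^3S^2$. It is at most $\eps$ when
\[
\frac1\theta=1+6\kappa+2(\kappa')^{1/3}+\frac{21\sigma^2}{K\eps}+\Big(\frac{24S^2}\eps\Big)^{1/3},\qquad T\ge\frac{108L\Delta}{\theta\eps}.
\]
\qed

\subsection{Proofs of Theorems~\ref{thm:cvx} and \ref{thm:sc}}
We treat both theorems together, with $\mu=0$ in the convex case. The potential below is a discrete relative of the energies used for damped oscillators, as in \citet{su}. Put $t_0=16(1/\delta+4\kappa+2\sqrt{\kappa'})$. We assume that for all $t\in[T]$,
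\begin{equation}\label{eq:cond}
\theta_t\le16/t_0,\qquad 4(1+\kappa)Lh\le\theta_t,\qquad 2\kappa'Lh\le1 .
\end{equation}
When $\kappa'=0$, the hypotheses of either theorem imply \eqref{eq:cond}.

\paragraph{Weights.} In the convex case let $\tau_t=t+t_0$ and
\[
\theta_t=\frac{16}{\tau_t+1},\qquad A_t=\frac{\tau_t(\tau_t-1)}2,\qquad\alpha_t=\tau_t,\qquad\lambda_t=15 .
\]
In the strongly convex case let $h=\theta^2/(8\mu)$ and
\[
\theta_t=\theta,\qquad A_t=(1-\theta/8)^{-t},\qquad\alpha_t=\frac{\theta A_{t+1}}8,\qquad\lambda_t=\frac{7\theta\alpha_t}8 .
\]
Both choices satisfy
\begin{gather}
\alpha_t=A_{t+1}-A_t=\frac{\theta_tA_{t+1}}8,\qquad \lambda_{t+1}+(1-\theta_t)\alpha_{t+1}=\alpha_t,\label{eq:w1}\\
0\le\lambda_{t+1}\le\theta_t\alpha_{t+1},\qquad\lambda_{t+1}-\lambda_t\le h\mu\alpha_t,\qquad\alpha_t^2\le\lambda_tA_t .\label{eq:w2}
\end{gather}
In the convex case this is direct substitution. In the strongly convex case it follows from $\alpha_t=(1-\theta/8)\alpha_{t+1}$, $\alpha_{t+1}-\alpha_t\le\theta\alpha_t/7$ and $\alpha_t\le\theta A_t/7$.

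\paragraph{The potential.} Let $x_t=w_t-w^*$ and
\[
U_t=\frac{\lambda_t}{2h}\E\|x_t\|^2-\alpha_t\E\langle r_t,x_t\rangle,\qquad\Phi_t=A_tH_t+U_t .
\]
Since $\alpha_t^2\le\lambda_tA_t$, the quadratic form $\frac{hA_t}2\|r\|^2-\alpha_t\langle r,x\rangle+\frac{\lambda_t}{2h}\|x\|^2$ is non-negative. Hence $\Phi_t\ge A_tf_t$. By \eqref{eq:form},
\begin{align*}
\E\|x_{t+1}\|^2&=\E\|x_t\|^2-2h\E\langle p_t,x_t\rangle+h^2(P_t+N_t),\\
\E\langle r_{t+1},x_{t+1}\rangle&=(1-\theta_t)\big(\E\langle p_t,x_t\rangle-hP_t\big)+h\theta_tN_t .
\end{align*}
The coefficient of $N_t$ in $U_{t+1}$ is $h(\lambda_{t+1}/2-\theta_t\alpha_{t+1})\le0$. Using \eqref{eq:w1} for the other terms,
\[
U_{t+1}\le\frac{\lambda_{t+1}}{2h}\E\|x_t\|^2-\alpha_t\E\langle p_t,x_t\rangle+h\alpha_tP_t .
\]
Convexity gives $\E\langle p_t,x_t\rangle\ge\E\langle r_t,x_t\rangle+f_t+\frac\mu2\E\|x_t\|^2$. With \eqref{eq:w2} we obtain
\[
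U_{t+1}\le U_t-\alpha_tf_t+h\alpha_tP_t .
\]
Moreover, $A_{t+1}H_{t+1}-A_tH_t=\alpha_tH_t+A_{t+1}(H_{t+1}-H_t)$, and $H_t\le f_t+h(P_t+G_t)$ by \eqref{eq:MP}. Lemma~\ref{lem:energy} and $\alpha_t=\theta_tA_{t+1}/8$ now give
\begin{equation}\label{eq:Phi}
\Phi_{t+1}-\Phi_t\le\frac{hA_{t+1}}2\Big[-\Big(\frac{\theta_t}2-Lh\Big)P_t-\Big(1-\frac{\theta_t}4\Big)G_t+\frac{\sigma^2}K+(\theta_t^2+Lh)N_t\Big].
\end{equation}

\paragraph{Absorbing the noise.} Take $a_t=A_{t+1}(\theta_t^2+Lh)$. Since $\theta_t\le\delta$ is non-increasing, $a_{t+1}/a_t\le(1-\delta/8)^{-1}\le1+\delta/4$, so \eqref{eq:noise} applies. By \eqref{eq:cond}, $\kappa\theta_t\le1/4$ and $\kappa'\theta_t^2\le1/4$, and hence
\[
\kappa(\theta_t^2+Lh)\le\frac{\theta_t}2-Lh,\qquad\kappa'(\theta_t^2+Lh)\le\frac34\le1-\frac{\theta_t}4 .
\]
When we sum \eqref{eq:Phi}, the terms in $P_t$ and $G_t$ can therefore be dropped:
\begin{equation}\label{eq:master}
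A_Tf_T\le\Phi_0+\frac h2\sum_{t\in[T]}A_{t+1}\Big[\frac{\sigma^2}K+(\theta_t^2+Lh)S^2\Big].
\end{equation}

\paragraph{Convex case.} We have $\Phi_0\le t_0^2LR^2/4+15R^2/(2h)$, $A_T\ge T^2/2$, $A_{t+1}\le A_T$ and $A_{t+1}\theta_t^2\le128$. So \eqref{eq:master} gives \eqref{eq:cvx}.

Take $h=75R^2/(\eps T^2)$, which makes the second term of \eqref{eq:cvx} equal to $\eps/5$. The other four terms are at most $\eps/5$ each, and \eqref{eq:cond} holds, once $T$ exceeds a large constant times
\[
t_0\sqrt{\frac{LR^2}\eps}+\frac{\sigma^2R^2}{K\eps^2}+\Big(\frac{R^2S^2}{\eps^2}\Big)^{1/3}+\frac{(LR^4S^2)^{1/3}}\eps+\frac{(1+\kappa)LR^2}\eps .
\]
For $\eps\le LR^2$, the third term is at most the fourth, and $\kappa\sqrt{LR^2/\eps}$ is at most the fifth. This proves \eqref{eq:Tcvx}, with the extra term $\sqrt{\kappa'LR^2/\eps}$ when $\kappa'>0$.

\paragraph{Strongly convex case.} Here $\lambda_0\le\theta^2/8=h\mu$, so $\Phi_0\le f_0+\frac\mu2\|x_0\|^2\le2\Delta$. Also $\sum_{t\in[T]}A_{t+1}\le8A_T/\theta$ and $\theta^2+Lh\le2L\theta^2/\mu$. So \eqref{eq:master} gives \eqref{eq:sc}. The choice
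\[
\frac1\theta=\frac{t_0}{16}+\frac{(1+\kappa)L}{\mu}+\sqrt{\frac{\kappa'L}\mu}+\frac{2\sigma^2}{\mu K\eps}+\Big(\frac{3LS^2}{\mu^2\eps}\Big)^{1/3},\qquad T\ge\frac8\theta\log\frac{6\Delta}\eps
\]
satisfies \eqref{eq:cond} and makes each term of \eqref{eq:sc} at most $\eps/3$. \qed

\section{Convergence Analysis of GMC-R}\label{app:readout}

\subsection{Proof of Theorem~\ref{thm:readout}}
Put $r_t=m_t+\bar e_t$ and $p_t=m_t+\bar v_t=r_t+\bar g_t$. By \eqref{eq:gmcr}, $\E[q_t\mid\mathcal F_t]=p_t$ and
\[
r_{t+1}=(m_t+u_t-\theta_tq_t)+(\bar v_t-u_t)=p_t-\theta_tq_t .
\]
So \eqref{eq:form} holds. Let $V_t=\E\avg\|v_{t,k}\|^2$ and $V_{-1}=0$. Then $N_t\le\omega V_t/K$. Assumptions~\ref{as:data} and \ref{as:comp} together with \eqref{eq:young} give
\[
V_t\le(1-\delta/2)V_{t-1}+\frac2\delta(\zeta^2+G_t)+\sigma^2 .
\]
Summing with weights as in the proof of Lemma~\ref{lem:noise} yields
\[
\sum_ta_tV_t\le\sum_ta_t\Big(\frac{8(\zeta^2+G_t)}{\delta^2}+\frac{4\sigma^2}{\delta}\Big).
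\]
This proves \eqref{eq:noise} with $\kappa=0$ and $\kappa'=8\omega/(K\delta^2)$. The parameter choices in Appendix~\ref{app:gmc} now give the theorem. \qed

\section{Lower Bounds for Single-Residual Methods}\label{app:lower}

Write $w=(w^{(0)},x)$ with $x=(w^{(1)},\dots,w^{(J)})$. We call a differentiable $\Psi:\R^J\to\R$ a \emph{$\Gamma$-chain} if, for each $n\in[J]$ and each $x$ that vanishes beyond index $n$,
\[
|\partial_{n+1}\Psi(x)|\le\Gamma,\qquad\partial_i\Psi(x)=0\quad\text{for }i>n+1 .
\]
The local losses are
\begin{equation}\label{eq:hard}
F_k(w)=\Psi(x)+\frac\mu2\|w\|^2+(-1)^k\zeta w^{(0)},
\end{equation}
with $\mu=0$ except in the strongly convex case. They satisfy $\|\nabla F_k-\nabla F\|=\zeta$.

For a vector $v$, let $j\ge1$ be the largest index with $v^{(j)}\ne0$. We define two maps that treat only this component specially. If there is no such index, they return $v$ and $\delta v$, respectively.
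\begin{itemize}
\item $\QQ(v)$ equals $v$ outside component $j$. Component $j$ is $v^{(j)}/\pi$ with probability $\pi$ and $0$ otherwise, where $\pi=(v^{(j)})^2/\big((v^{(j)})^2+\omega\|v\|^2\big)$. This map is unbiased with variance $(v^{(j)})^2(1/\pi-1)=\omega\|v\|^2$, so \eqref{eq:Q} holds.
\item $\CC_0(v)$ equals $\delta v$, except that component $j$ is set to $0$ when $(v^{(j)})^2\le(1-\delta)(v^{(0)})^2$. In that case
\[
(1-\delta)\|v\|^2-\|v-\CC_0(v)\|^2=\delta\big[(1-\delta)(\|v\|^2-(v^{(j)})^2)-(v^{(j)})^2\big]\ge0 .
\]
So Assumption~\ref{as:comp} holds.
\end{itemize}
Under Assumption~\ref{as:unb} we use $\CC=\delta\QQ$ with $\omega=(1-\delta)/\delta$. Under Assumption~\ref{as:readout} we use $\CC=\CC_0$ with readout $\QQ$. In these two cases let $B=\lfloor(S/\Gamma)^{2/3}/4\rfloor$. For part (b) we use $\CC_0$ alone and let $B=\lfloor\zeta/(3\delta\Gamma)\rfloor$. In all cases, if $\Gamma$ is small enough, then
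\begin{equation}\label{eq:B}
\frac1\delta\le B\le\frac{\zeta}{3\delta\Gamma}.
\end{equation}

\begin{lemma}\label{lem:hide}
Let $\Psi$ be a $\Gamma$-chain, let \eqref{eq:B} hold, and let $1\le m\le J$ and $T\le mB/4$. For every single-residual method on \eqref{eq:hard}, with probability at least $1/3$, all of $w_0,\dots,w_T$ vanish at every index $i\ge m$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:hide}}
The compressors multiply component $0$ by $\delta$, and the readout leaves it unchanged. By induction on $t$, this component is zero in all averages and hence in $w_t$ and $b_t$, and
\begin{equation}\label{eq:dummy}
v^{(0)}_{t,k}=(-1)^k\zeta\sum_{l=0}^t(1-\delta)^lc_{t-l}.
\end{equation}
Let $n_t$ be the largest index $\ge1$ that was non-zero in some compressed vector or readout before iteration $t$, with $n_t=0$ if there is none. Then $w_t$ and $b_t$ vanish beyond $n_t$. The maps above do not enlarge supports, so by the chain property $v_{t,k}$ vanishes beyond $n_t+1$. In particular $n_{t+1}\le n_t+1$. Let $\tau_n$ be the first $t$ with $n_t=n$. Call stage $n$ \emph{short} if $\tau_n<\infty$ and $\tau_{n+1}-\tau_n\le B$.

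Fix $n<m$ and condition on the history up to a finite $\tau_n$. At that time all residuals vanish at index $n+1$. Consider $t=\tau_n+i-1$ with $1\le i\le B$, and suppose that index $n+1$ has not been sent before iteration $t$. The chain property gives
\[
|v^{(n+1)}_{t,k}|\le\Gamma\sum_{l<i}c_{t-l}.
\]
Both $(1-\delta)^l$ and $c_{t-l}$ are non-increasing in $l$. By \eqref{eq:dummy}, Chebyshev's sum inequality and $(1-\delta)^i\le1/(1+i\delta)$,
\[
|v^{(0)}_{t,k}|\ge\zeta\,\frac{1-(1-\delta)^i}{i\delta}\sum_{l<i}c_{t-l}\ge\frac{\zeta}{1+i\delta}\sum_{l<i}c_{t-l}.
\]
With \eqref{eq:B}, it follows that $|v^{(n+1)}_{t,k}|\le\varrho\,|v^{(0)}_{t,k}|$, where $\varrho=2B\delta\Gamma/\zeta\le2/3$.

If $v^{(n+1)}_{t,k}\ne0$, it is the last non-zero component. Since $\varrho^2\le1/2\le1-\delta$, the map $\CC_0$ does not send it. The map $\QQ$, when present, sends it with probability at most $\varrho^2/\omega$. By a union bound over $K$ workers and $B$ iterations, stage $n$ is then short with probability at most
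\[
\frac{KB\varrho^2}{\omega}=\frac{32B^3\Gamma^2}{S^2}\le\frac12 .
\]
When $\QQ$ is absent, no stage is short. In all cases the expected number of short stages among the first $m$ is at most $m/2$. If $n_T\ge m$, then $\tau_m\le mB/4$, so at least $3m/4$ of these stages are short. By Markov's inequality this has probability at most $2/3$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
In each construction below, $\Gamma\to0$ as $\eps\to0$. So \eqref{eq:B} holds for small $\eps$, and the floors cost only constant factors.

\paragraph{Non-convex problems.} We use the function of \citet{carmon} in the form of \citet[Lemma~2]{arjevani}. For each $J$ there is $\Psi_J:\R^J\to\R$ with the following properties:
\begin{enumerate}
\item[(i)] $\Psi_J(0)-\inf\Psi_J\le12J$, and $\nabla\Psi_J$ is $152$-Lipschitz;
\item[(ii)] $\|\nabla\Psi_J(x)\|_\infty\le23$ for all $x$;
\item[(iii)] if $x$ vanishes beyond index $n$, then $\nabla\Psi_J(x)$ vanishes beyond $n+1$;
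\item[(iv)] if $x^{(J)}=0$, then $\|\nabla\Psi_J(x)\|>1$.
\end{enumerate}
Take
\[
\Psi(x)=\frac{L\ell^2}{152}\Psi_J(x/\ell),\qquad\ell=\frac{304\sqrt\eps}L,\qquad m=J=\Big\lfloor\frac{L\Delta}{7296\,\eps}\Big\rfloor .
\]
Then Assumption~\ref{as:smooth} holds and $\Psi$ is a $\Gamma$-chain with $\Gamma=46\sqrt\eps$. On the event of Lemma~\ref{lem:hide}, $\|\nabla F(w_t)\|^2>4\eps$ for all $t\le T$. So $\min_{t\le T}G_t>\eps$ whenever $T\le JB/4$. The two values of $B$ give the first bound of (a) and the bound of (b).

\paragraph{Convex problems.} We use a version of the chain of \citet{nesterov} with bounded slopes. Let $\varphi(a)=\frac12-a$ for $a\le0$, and $\varphi(a)=\frac12\max\{1-a,0\}^2$ for $a\ge0$. This function is convex and non-negative, and $\varphi'$ is $1$-Lipschitz with values in $[-1,0]$. Put
\[
m=\Big\lfloor\sqrt{\frac{LR^2}{200\,\eps}}\Big\rfloor,\qquad J=2m,\qquad\ell=\frac R{J^{3/2}},\qquad
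\Psi(x)=\frac{L\ell^2}4\sum_{i=1}^J\varphi\Big(\frac{x^{(i)}-x^{(i+1)}}\ell\Big),
\]
with $x^{(J+1)}=0$. The difference operator has norm at most $2$, so $\Psi$ is convex with $L$-Lipschitz gradient. It attains its minimum $0$ at $x^{(i)}=\ell(J+1-i)$, a point of norm at most $R$.

Writing $a_i=(x^{(i)}-x^{(i+1)})/\ell$, we have
\[
\partial_1\Psi=\frac{L\ell}4\varphi'(a_1),\qquad\partial_i\Psi=\frac{L\ell}4\big(\varphi'(a_i)-\varphi'(a_{i-1})\big)\quad(i\ge2).
\]
Hence $\Psi$ is a $\Gamma$-chain with $\Gamma=LR/(4J^{3/2})$. On the event of Lemma~\ref{lem:hide}, at least $m$ of the $a_i$ vanish at $w_T$, so
\[
F(w_T)\ge\frac{L\ell^2m}8=\frac{LR^2}{64m^2}>3\eps .
\]
Thus $f_T>\eps$ whenever $T\le mB/4$, and
\[
mB=\Omega\Big(m^2\Big(\frac S{LR}\Big)^{2/3}\Big)=\Omega\Big(\frac{(LR^4S^2)^{1/3}}\eps\Big).
\]

\paragraph{Strongly convex problems.} Use the convex construction with $(L,R^2,\eps)$ replaced by $(L/2,\,2\eps/\mu,\,2\eps)$, and keep the term $\frac\mu2\|w\|^2$ in \eqref{eq:hard}. Then $m=\lfloor\sqrt{L/(400\mu)}\rfloor\ge1$. The function $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $F(0)-F^*=O(\eps)\le\Delta$ for small $\eps$. Evaluating $F$ at the minimizer of $\Psi$ given above shows that $F^*\le\eps$. On the event of Lemma~\ref{lem:hide}, $F(w_T)>6\eps$. So $f_T>\eps$ whenever $T\le mB/4$, and here
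\[
mB=\Omega\Big(\frac{(L(\eps/\mu)^2S^2)^{1/3}}{\eps}\Big)=\Omega\Big(\Big(\frac{LS^2}{\mu^2\eps}\Big)^{1/3}\Big).
\]
\qed

\end{document}
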